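\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cc}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rk}{Remark}
\newtheorem{Not}{Notation}
\newtheorem{Asmpt}{Assumption}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\operatorname{sat}_\sigma}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A linearisation principle for local $L^2$ input-to-state stabilisation of the Saint-Venant equations with shocks and of their finite volume discretisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonlinear Saint-Venant equations with slope, friction and rainfall are considered around a non-uniform subcritical steady state, under a boundary feedback that saturates at a sufficiently small level. It is proved that the steady state is locally input-to-state stable (ISS) in $L^2$ among entropy solutions if and only if the linearised closed loop is exponentially stable. Every decay rate below the linear one is attained. Data and disturbances must be small in $L^2$, but their amplitude need only obey an arbitrary fixed bound, so strong shocks and dry regions are allowed. The saturation level depends on this bound and on the rate. The same equivalence is proved for a Godunov scheme with splitting, uniformly in the mesh, with a residual $O(\Delta x)$ in the squared norm that is absent for uniform flows. A subsequence of the numerical solutions converges to a global entropy solution. The stability theorem extends to genuinely nonlinear $2\times2$ balance laws under a curvature condition, for solutions with values in a given compact convex set.
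\end{abstract}

\noindent AMS: 35L65, 65M08, 93D15, 93D25

\section{Introduction}

This paper concerns the nonlinear system of balance laws
\begin{equation}\label{eq:sys}
\begin{split}
&\partial_t h+\partial_x m=R(x,t),\\
&\partial_t m+\partial_x\big(m^2/h+p(h)\big)=h\big(a(x)+\psi(x,t)\big)-f(h)u|u|,\qquad x\in[0,l],\ t\ge0,
\end{split}
\end{equation}
where $h\ge0$, $m=hu$ and $p(h)=p_0h^\gamma$, with $p_0>0$ and $1<\gamma\le2$. For $\gamma=2$ these are the Saint-Venant equations with slope term $a$, friction coefficient $f$ and rainfall $R$. Other exponents describe gas flow in a pipe. Given a reference rainfall $R^*(x)$, write $U=(h,m)^\top$ and
\begin{equation}\label{eq:sysU}
\partial_tU+\partial_xF(U)=S(x,U)+\Psi,\qquad U(\cdot,0)=U_0,
\end{equation}
with source $S=(R^*,ah-fu|u|)^\top$ and disturbance $\Psi=(R-R^*,h\psi)^\top$.

Let $U^*(x)$ be a subcritical steady state. At each end, a feedback sets the incoming wave as a function of the outgoing one. In characteristic variables the linearised closed loop is
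\begin{equation}\label{eq:lin}
\partial_tW+\Lambda(x)\partial_xW+\Pi(x)W=0,\quad W_+(0,t)=k_0W_-(0,t),\quad W_-(l,t)=k_lW_+(l,t),
\end{equation}
where $\Lambda=\operatorname{diag}\{\lambda_+,\lambda_-\}$ and $\lambda_-<0<\lambda_+$. It generates a semigroup $e^{t\mathcal A}$ on $L^2$, with decay rate
\[
\omega_*=\sup\big\{\omega\in\mathbb R:\ \sup_{t\ge0}e^{\omega t}\|e^{t\mathcal A}\|<\infty\big\}\in(-\infty,+\infty].
\]

Following Prieur and Mazenc \cite{PM}, Banda and Weldegiyorgis \cite{BW} gave sufficient conditions for ISS in $L^2$ of linear systems such as \eqref{eq:lin} and of their upwind discretisation with splitting. They applied them to the linearised Saint-Venant equations with rain, and left the nonlinear problem open. The purpose of the present paper is to show that the linear analysis decides the local nonlinear problem, in the same norm. If $0<\omega<\omega_*$, then entropy solutions of \eqref{eq:sys} satisfy
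\begin{equation}\label{eq:ISS}
\|U(\cdot,t)-U^*\|_{L^2}^2\le Ce^{-2\omega t}\|U_0-U^*\|_{L^2}^2+C\D(t),
\end{equation}
where $\D(t)$ is the largest squared size of the disturbances up to time $t$ (Theorem \ref{thm:1}). The solutions obey an arbitrary fixed amplitude bound, the feedback saturates at a sufficiently small level, and $\|U_0-U^*\|_{L^2}$ and $\D$ are small. A Godunov scheme satisfies the same estimate uniformly in the mesh, with an additional $C\Delta x$ if $U^*$ is not constant. Conversely, neither estimate holds with $\omega>\omega_*$ (Theorem \ref{thm:2}).

Most nonlinear results on boundary feedback concern classical solutions that are small in $C^1$ or $H^2$; see \cite{BC}, and \cite{BCH21} for ISS. Shocks were admitted in \cite{CEGGP,CDGM}, for $2\times2$ conservation laws and data of small total variation. Bounded entropy solutions were treated recently in \cite{BCH26}, for scalar laws coupled only through the boundary. Discrete Lyapunov analyses are available for linear, semilinear and diagonal systems \cite{BH,BW,GNSV}. To the best of our knowledge, neither a linearisation principle in $L^2$ for entropy solutions, nor a mesh-uniform ISS estimate for a conservative scheme in the presence of shocks, has been published for \eqref{eq:sys}.

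There are two obstacles. First, the Taylor remainder $\int|U-U^*|^3dx$ is comparable to $\|U-U^*\|_{L^2}^2$ for a narrow pulse of large amplitude, however small that norm is. Lemma \ref{lem:disp} shows that genuine nonlinearity makes this remainder negligible after integration in time. Second, a stable system \eqref{eq:lin} need not have a weighted $L^2$ Lyapunov function \cite{BC}. Weights are therefore used only for the diagonal terms. The coupling term is evaluated on the linear limit by the div--curl lemma.

Several ingredients are classical. For relative entropies and compensated compactness see \cite{Daf}; entropy was used as a Lyapunov function for canals in \cite{CAB}. The entropy family is that of \cite{LPT}. Proposition \ref{prop:int} is an interaction estimate of Varadhan--Tartar type, as used in \cite{GP}. Dispersive bounds related to Lemma \ref{lem:disp} appear in \cite{LPT,Tal}, but they are not of smaller order than the squared $L^2$ norm. The convergence proof follows the pattern of \cite{DCL}, and invariant regions that depend on $x$ were used in \cite{Tsu}.

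Section \ref{sec:2} treats entropy solutions and Section \ref{sec:3} the scheme. Section \ref{sec:4} contains the extension to other systems and an explicit example.

\section{Boundary feedback and ISS of entropy solutions}\label{sec:2}

The notation and the solution concept come first. The stability theorem follows a sequence of lemmas, which are stated so that they also apply to the scheme.

\begin{Not}
The norm of $L^2(0,l)$ is $\|\cdot\|$. Put $\theta=(\gamma-1)/2$ and $s(h)=\sqrt{p'(h)}/\theta$, so that $hs'=\theta s$. The Riemann invariants are $w_\pm=u\pm s$, and the speeds are $\lambda_\pm(U)=u\pm\theta s$. Without an argument, $\lambda_\pm$ is evaluated at $U^*(x)$. States lie in the compact convex set
\[
\K=\K_L=\{0\}\cup\{U:\ h>0,\ |u|+s(h)\le L\}.
\]
The state $0$ is called dry, and the others wet. For a state $U$ at a point $x$, write
\[
v=U-U^*(x),\qquad W_\pm=\nabla w_\pm(U^*(x))\cdot v.
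\]
The ends are indexed by $i\in\{0,l\}$, with normals $n_0=-1$ and $n_l=1$. The labels (in, out) mean $(+,-)$ at $0$ and $(-,+)$ at $l$.
\end{Not}

\begin{Asmpt}\label{as:1}
The following hold throughout.
\begin{enumerate}
\item[(i)] The functions $a$, $R^*\ge0$ and $f$ are smooth, and $0\le f(h)\le C(1+h)$.
\item[(ii)] $U^*$ is a smooth solution of $F(U^*)'=S(x,U^*)$ with values in the interior of $\K$, and $\lambda_-<0<\lambda_+$.
\item[(iii)] $R\ge0$, $\psi$ and the boundary disturbances $b_0(t),b_l(t)$ are bounded and measurable.
\item[(iv)] The feedback laws $\kappa_i\in C^2(\mathbb R^2)$ satisfy $\kappa_i(F(U))=k_iW_{\rm out}+O(|v|^2)$ at $x=i$.
\end{enumerate}
\end{Asmpt}

Since $F'(U^*)$ is invertible, any gain $k_i$ is realised by an affine $\kappa_i$. The disturbances are measured by
\[
\D(t)=\operatorname*{ess\,sup}_{(0,t)}\big(\|R-R^*\|^2+\|\psi\|^2+b_0^2+b_l^2\big).
\]

Let $\av{\cdot}$ be the mean over $z\in(-1,1)$ with weight $(1-z^2)^\ell$, where $\ell=\frac{3-\gamma}{2(\gamma-1)}>0$. Every smooth function $g$ generates an entropy and an entropy flux \cite{LPT}:
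\begin{equation}\label{eq:pairs}
\eta(U)=h\av{g(u+sz)},\qquad q(U)=h\av{(u+\theta sz)\,g(u+sz)}.
\end{equation}
We call $(\eta,q)$ a \emph{pair}. It is \emph{convex} if $g''\ge0$ on $[-L,L]$, and \emph{uniformly convex} if $g''>0$ there. Every pair is a difference of two uniformly convex ones. The choices $g(\xi)=1,\ \xi,\ \xi^2/2$ give mass, momentum and energy. One has
\begin{equation}\label{eq:grad}
\nabla\eta=\big(\av{g+(\theta sz-u)g'},\ \av{g'}\big),\qquad\nabla q=\nabla\eta\,F',
\end{equation}
so $F$, $\eta$ and $q$ are Lipschitz on $\K$. The relative quantities are
\begin{align*}
\eta(U|G)&=\eta(U)-\eta(G)-\nabla\eta(G)\cdot(U-G),& H(x,U)&=\eta(U|U^*(x)),\\
q(U|G)&=q(U)-q(G)-\nabla\eta(G)\cdot(F(U)-F(G)),& Q(x,U)&=q(U|U^*(x)).
\end{align*}
We also write $Z(x)=\nabla\eta(U^*(x))$.

Large waves can make a boundary supercritical, so the feedback is imposed in the sense of Dubois and LeFloch \cite{DL}. Let $G_i(\beta)$ be the state obtained from $U^*(i)$ by adding $\beta$ to $w_{\rm in}$ and keeping $w_{\rm out}$. Let $\sat$ be the projection onto $[-\sigma,\sigma]$, where $\sigma\in(0,1]$ is so small that $G_i([-\sigma,\sigma])$ consists of subcritical interior points of $\K$. The set $\mathcal B_i(b)$ of admissible boundary states consists of the $V\in\K$ such that
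\begin{equation}\label{eq:bc}
n_i\,q\big(V|G_i(\beta)\big)\ge0\ \text{ for all convex pairs},\qquad \beta=\sat\big(\kappa_i(F(V))+b\big).
\end{equation}
This includes every state joined to $G_i(\beta)$ by waves that leave the domain. Lemma \ref{lem:bdry} shows that \eqref{eq:bc} linearises to the boundary condition in \eqref{eq:lin}.

We say that $\partial_t\mathsf a+\partial_x\mathsf b\le\mathsf c$ holds on $(0,T)$ \emph{with data} $(\mathsf a_0;\mathsf b_i)$ if
\[
\iint(\mathsf a\,\partial_t\varphi+\mathsf b\,\partial_x\varphi+\mathsf c\,\varphi)\,dx\,dt+\int_0^l\mathsf a_0\,\varphi(x,0)\,dx-\sum_in_i\int_0^T\mathsf b_i\,\varphi(i,t)\,dt\ge0
\]
for all Lipschitz $\varphi\ge0$ on $[0,l]\times[0,T]$ that vanish at $t=T$. Equalities are understood in the same way.

\begin{Def}[Entropy solution]\label{def:sol}
A measurable $U:(0,l)\times(0,\infty)\to\K$ is an entropy solution with datum $U_0:(0,l)\to\K$ if there are measurable families of probability measures $\nu_t^i$ on $\mathcal B_i(b_i(t))$ such that, for every convex pair and every $T$,
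\[
\partial_t\eta(U)+\partial_xq(U)\le\nabla\eta(U)\cdot(S+\Psi)\quad\text{with data }\big(\eta(U_0);\nu^i_t(q)\big).
\]
Here $\nu(q)=\int q\,d\nu$. At the dry state, where $u$ is undefined, the right-hand side means its upper limit over wet states of $\K$.
\end{Def}

Solutions with strong boundary traces correspond to Dirac measures. Neither strong traces nor uniqueness will be needed. Existence is proved in Theorem \ref{thm:2}.

\begin{Def}[Local ISS]
The steady state is locally ISS in $L^2$ with rate $\omega>0$ if there are $\delta,C>0$ such that every entropy solution with $\|U_0-U^*\|^2+\D(\infty)\le\delta^2$ satisfies \eqref{eq:ISS} for a.e.\ $t>0$.
\end{Def}

\begin{Prop}\label{prop:int}
Let $X=(X_0,X_1)$ and $\tilde X=(\tilde X_0,\tilde X_1)$ be bounded fields with compact support in $\mathbb R^2$. Suppose that $\operatorname{div}X=\partial_tX_0+\partial_xX_1$ and $\operatorname{div}\tilde X$ are finite measures. Then
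\[
\Big|\iint X_0\tilde X_1-X_1\tilde X_0\Big|\le\|\operatorname{div}X\|_{\mathcal M}\|\tilde X_0\|_{L^\infty_tL^1_x}+\|\operatorname{div}\tilde X\|_{\mathcal M}\|X_0\|_{L^\infty_tL^1_x}.
\]
\end{Prop}

\begin{proof}
By mollification the fields may be taken smooth. The function $\Phi=\int_{-\infty}^xX_0$ satisfies $\partial_t\Phi=-X_1+\int_{-\infty}^x\operatorname{div}X$. Expanding $\iint\operatorname{div}(\Phi\tilde X)=0$ gives the estimate.
\end{proof}

The next lemma collects the structural properties of the system on which the rest of this section depends.

\begin{Lem}\label{lem:ent}
Fix $x\in[0,l]$ and write $U^*=U^*(x)$.
\begin{enumerate}
\item[a)] For every pair there is a matrix $P=\operatorname{diag}\{P_+,P_-\}$, smooth in $x$, such that
\[
H=W^\top PW+O(|v|^3),\qquad Q=W^\top\Lambda PW+O(|v|^3).
\]
Uniformly convex pairs satisfy $D^2\eta\ge cI$ on the wet states of $\K$, with $c>0$. Among them, $P_+/P_-$ takes arbitrarily large and arbitrarily small values.
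\item[b)] If $V\in\K$ and $Q(x,V)=0$ for all pairs, then $V=U^*$.
\item[c)] For two pairs $(\eta,q)$ and $(\tilde\eta,\tilde q)$ put
\[
\Gamma(x,U)=\big(\eta(U)-\eta(U^*)\big)\tilde Q(x,U)-\big(q(U)-q(U^*)\big)\tilde H(x,U)=O(|v|^3).
\]
If a finite measure $\mu\ge0$ on $\K\setminus\{U^*\}$ satisfies $\int\Gamma|v|^{-2}d\mu=0$ for all choices of the two pairs, then $\mu=0$.
\end{enumerate}
\end{Lem}

\begin{proof}
a) In the variables $(h,u)$ an entropy satisfies $\eta_{hh}=s'^2\eta_{uu}$. Moreover \eqref{eq:pairs} gives $\eta_{uu}=h\av{g''}$ and $\eta_{hu}-\eta_u/h=hs'\av{zg''}$. The Hessian with respect to $(h,m)$ is therefore
\begin{align*}
D^2\eta&=\eta_{hh}\,dh^2+2(\eta_{hu}-\eta_u/h)\,dh\,du+\eta_{uu}\,du^2\\
&=\tfrac h2\av{(1+z)g''}\,dw_+^2+\tfrac h2\av{(1-z)g''}\,dw_-^2.
\end{align*}
Together with $\nabla_UQ=(\nabla\eta-Z)F'$, this gives the expansions, with $P_\pm=\frac{h^*}4\av{(1\pm z)g''}$. It also gives
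\[
D^2\eta\ge(\min g'')\big(p'(h)\,dh^2+(dm-u\,dh)^2\big)/h,
\]
which is uniformly positive because $\gamma\le2$. Concentrating $g''$ near $w_+(U^*)$ or near $w_-(U^*)$ produces the extreme ratios.

b) The hypothesis says that $q(V)=q(U^*)+\nabla\eta(U^*)\cdot(F(V)-F(U^*))$ for all $g$. Regard both sides as distributions acting on $g$. The left side has support $[w_-(V),w_+(V)]$, or vanishes if $V$ is dry. By \eqref{eq:grad} and an integration by parts, the density of the right side in $z$ is $(1-z^2)^{\ell-1}$ times a polynomial. Only $q(U^*)$ contributes to its cubic term, which is non-zero. So the right side has support $[w_-(U^*),w_+(U^*)]$, and $V=U^*$.

c) Let $g$ be positive on $(w_+(U^*),\infty)$ and zero elsewhere, and let $\tilde g(\xi)=\xi g(\xi)$. Both pairs vanish at $U^*$ together with their gradients, and
\[
\Gamma=\theta h^2s^2\big(\av g\av{z^2g}-\av{zg}^2\big)\ge0.
\]
The inequality is strict at wet states with $w_+>w_+(U^*)$. The same argument applies to $w_-$. Hence $\mu$ is concentrated on the dry state and the wet states with $|u-u^*|\le s(h^*)-s(h)$. Since $U^*$ is excluded, $h<h^*$ there.

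Now take $g=\xi-u^*$ and $\tilde g=\xi^2/2$. With $I(h)=\int_h^{h^*}(r-h)\,r\,s'(r)^2dr$, one has
\[
\tilde H=\tfrac12h(u-u^*)^2+I(h),\qquad\tilde Q=u\tilde H+(u-u^*)\big(p(h)-p(h^*)\big),
\]
and therefore
\[
\Gamma=\big(p(h^*)-p(h)\big)\big(I(h)-\tfrac12h(u-u^*)^2\big).
\]
Since $r^2s'(r)$ is increasing, $h(s(r)-s(h))<(r-h)\,r\,s'(r)$ for $r>h\ge0$. Multiplying by $s'(r)$ and integrating gives $I(h)>\frac12h(s(h^*)-s(h))^2$. Thus $\Gamma>0$ on the set carrying $\mu$, and $\mu=0$.
\end{proof}

For a diagonal weight $P(x)$ put $N_P=(\Lambda P)'-P\Pi-\Pi^\top P$. The production of relative entropy satisfies
\begin{equation}\label{eq:N}
N:=(\nabla\eta(U)-Z)\cdot S(x,U)-Z'\cdot\big(F(U)-F(U^*)\big)=W^\top N_PW+O(|v|^3).
\end{equation}
To see this, note that every smooth function $U$ near $U^*$ satisfies
\[
\partial_tH+\partial_xQ-N=(\nabla\eta(U)-Z)\cdot(\partial_tU+\partial_xF(U)-S).
\]
Expand in the size of the perturbation. The leading term on the right is $2W^\top P(\partial_tW+\Lambda\partial_xW+\Pi W)$, and Lemma \ref{lem:ent}a) gives \eqref{eq:N} near $U^*$. Away from $U^*$ all terms in \eqref{eq:N} are bounded.

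The following weight exists whether or not \eqref{eq:lin} has a diagonal Lyapunov function. The first step of the proof is a special case of a spectral comparison in \cite{NRL}.

\begin{Lem}\label{lem:weight}
If $\omega<\omega_*$, there are a positive diagonal $P\in C^1([0,l])$ and a function $\chi\in C_c(0,l)$ such that
\begin{gather}
k_0^2\lambda_+P_+<|\lambda_-|P_-\ \text{ at }x=0,\qquad k_l^2|\lambda_-|P_-<\lambda_+P_+\ \text{ at }x=l,\label{eq:Pb}\\
W^\top(N_P+2\omega P)W\le\chi(x)\,W_+W_-\quad\text{for all }x\text{ and }W.\label{eq:Pi}
\end{gather}
\end{Lem}

\begin{proof}
Put
\[
\tau=\int_0^l\Big(\frac1{\lambda_+}+\frac1{|\lambda_-|}\Big)dx,\qquad\varrho=k_0k_l\exp\Big(-\int_0^l\Big(\frac{\Pi_{++}}{\lambda_+}+\frac{\Pi_{--}}{|\lambda_-|}\Big)dx\Big).
\]
We first show that $|\varrho|e^{\omega\tau}<1$. Suppose $\varrho\ne0$, and let $\varsigma=(\log\varrho+2\pi\mathrm in)/\tau$ with $n\to\infty$. The equations $\varsigma Y_\pm+\lambda_\pm Y_\pm'+\Pi_{\pm\pm}Y_\pm=0$ have a solution with $Y_+(0)=1$ that satisfies the boundary conditions in \eqref{eq:lin}. The moduli $|Y_\pm|$ are positive and independent of $n$. The functions
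\[
\hat Y_\pm=Y_\pm+\frac{\lambda_\mp\Pi_{\pm\mp}}{\varsigma(\lambda_\pm-\lambda_\mp)}Y_\mp
\]
satisfy $(\varsigma+\Lambda\partial_x+\Pi)\hat Y=O(1/n)$. Adding $O(1/n)$ multiples of $((l-x)Y_+,0)$ and $(0,xY_-)$ restores the boundary conditions and preserves this bound. So $\mathcal A$ does not have a uniformly bounded resolvent on the line $\operatorname{Re}\varsigma=\tau^{-1}\log|\varrho|$. Hence $\tau^{-1}\log|\varrho|\le-\omega_*<-\omega$.

Now solve $(\lambda_\pm P_\pm)'=(2\Pi_{\pm\pm}-2\omega-\vartheta(x))P_\pm$. For $\vartheta=0$, the inequality $\varrho^2e^{2\omega\tau}<1$ is exactly the condition under which $P_\pm(0)>0$ can be chosen to satisfy \eqref{eq:Pb}. Fix these values. If $\|\vartheta\|_{L^1}$ is small, \eqref{eq:Pb} persists and $P_\pm$ change by a factor of at most two. The left side of \eqref{eq:Pi} is then
\[
-\vartheta\,W^\top PW+c(x)W_+W_-,\qquad |c(x)W_+W_-|\le C_*W^\top PW,
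\]
with $c$ continuous and $C_*$ independent of $\vartheta$. Take $\vartheta=C_*(1-\chi_0)$, where $\chi_0\in C_c((0,l);[0,1])$ equals one outside a sufficiently small set, and put $\chi=c\chi_0$.
\end{proof}

The quadratic form $W^\top PW$ is now replaced by a function that is an entropy for each fixed $x$.

\begin{Lem}\label{lem:bdry}
Let $P\in C^1([0,l])$ be positive and diagonal, and satisfy \eqref{eq:Pb}. There are finitely many uniformly convex pairs, with matrices $P^j$, and $C^1$ functions $\phi_j(x)\ge0$ such that $P=\sum\phi_jP^j$. Put $\mathcal H=\sum\phi_jH_j$ and $\mathcal Q=\sum\phi_jQ_j$. Then $c|v|^2\le\mathcal H\le C|v|^2$. Moreover, there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, $V\in\mathcal B_i(b)$ and any $\epsilon>0$,
\begin{gather}
n_i\mathcal Q(i,V)\ge c|v|^2-Cb^2,\label{eq:diss}\\
|W_{\rm in}-k_iW_{\rm out}|\le\epsilon|W_{\rm out}|+C_{\epsilon,\sigma}\big(|v|^{3/2}+|b|\big),\label{eq:bclin}
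\end{gather}
where $v=V-U^*(i)$.
\end{Lem}

\begin{proof}
At any point, Lemma \ref{lem:ent}a) provides two uniformly convex pairs whose ratios lie strictly on either side of $P_+/P_-$. Near that point, $P$ is a combination of their matrices with positive $C^1$ coefficients. A partition of unity gives the $\phi_j$, and uniform convexity gives the bounds on $\mathcal H$.

Consider $i=0$; the other end is symmetric. Choose a uniformly convex pair whose matrix $\hat P$ satisfies $|\lambda_-|\hat P_-\le\epsilon^2\lambda_+\hat P_+$ at $0$. By \eqref{eq:bc},
\[
0\ge q(V|G_0(\beta))=\lambda_+\hat P_+(W_+-\beta)^2+\lambda_-\hat P_-W_-^2+O\big((|v|+|\beta|)^3\big).
\]
Also $|\beta|\le\min\{1,\ |k_0W_-|+C|v|^2+|b|\}$. Hence, uniformly in $\sigma$,
\begin{equation}\label{eq:beta}
|W_+-\beta|\le\epsilon|W_-|+C_\epsilon\big(|v|^{3/2}+|b|\big).
\end{equation}
Since $|\sat(y)-y|\le y^2/\sigma$, we have $|\beta-k_0W_-|\le C_\sigma|v|^2+|b|$. This proves \eqref{eq:bclin}.

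Fix $\epsilon$ with $(|k_0|+\epsilon)^2\lambda_+P_+<|\lambda_-|P_-$ at $0$. By \eqref{eq:beta}, $|W_+|\le(|k_0|+\epsilon)|W_-|+C(|v|^{3/2}+|b|)$. Young's inequality gives $\mathcal Q(0,V)\le-c|v|^2+C(|v|^3+b^2)$. Thus \eqref{eq:diss} holds for $|v|\le\bar r$, with $\bar r>0$ independent of $\sigma$.

Suppose that \eqref{eq:diss} fails on $\{|v|\ge\bar r\}$ for every choice of $\sigma_0$ and $c$. Letting both tend to zero, we obtain by compactness a state $V\ne U^*(0)$ such that $Q(0,V)\le0$ for all convex pairs and $\mathcal Q(0,V)=0$. The pair defining $\mathcal Q(0,\cdot)$ remains convex after the addition of a small multiple, of either sign, of any pair. So $Q(0,V)=0$ for all pairs, contrary to Lemma \ref{lem:ent}b).
\end{proof}

From now on $\sigma\le\sigma_0$. The functional $\mathcal L(U)=\int_0^l\mathcal H(x,U)\,dx$ takes the place of the weighted $L^2$ function of \cite{BW}.

For an entropy solution, the choices $g=\pm1,\pm\xi$ give
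\begin{equation}\label{eq:cons}
\partial_tv+\partial_x\big(F(U)-F(U^*)\big)=\partial_US(x,U^*)v+O(|v|^2+|\Psi|).
\end{equation}
Subtracting $Z$ times the balance law from the entropy inequality, and using \eqref{eq:N}, gives for each convex pair
\begin{equation}\label{eq:rel}
\partial_tH+\partial_xQ\le W^\top N_PW+C|v|^3+C|v||\Psi|.
\end{equation}
The dry set causes no difficulty, because $|v|\ge c$ there. With $v_0=U_0-U^*$, the data in \eqref{eq:cons} and \eqref{eq:rel} are respectively
\begin{equation}\label{eq:data}
\big(v_0;\ \nu^i_t(F)-F(U^*(i))\big)\qquad\text{and}\qquad\big(H(\cdot,U_0);\ \nu^i_t(Q(i,\cdot))\big).
\end{equation}
Sum \eqref{eq:rel} with the weights $\phi_j$. Then \eqref{eq:diss} and Gronwall's lemma yield
\begin{equation}\label{eq:apriori}
\operatorname*{ess\,sup}_{(0,T)}\|v\|^2+\sum_i\int_0^T\nu^i_t(|v|^2)\,dt\le C_T\big(\|v_0\|^2+\D(T)\big).
\end{equation}

\begin{Def}[Vanishing family]\label{def:van}
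Consider a sequence, indexed by $\eps\to0$, of $\K$-valued functions $U$ and $U_0$, disturbances $b_i$, and probability measures $\nu^i_t$ on $\mathcal B_i(b_i(t))$. It is a vanishing family on $(0,T)$ if the following hold with the data \eqref{eq:data}.
\begin{enumerate}
\item[(V1)] $\|v_0\|\le\eps$, $\|b_i\|_{L^\infty}=o(\eps)$, and the left side of \eqref{eq:apriori} is $O(\eps^2)$.
\item[(V2)] One has
\[
\partial_t(v+r_0)+\partial_x\big(F(U)-F(U^*)+r_1\big)=\partial_US(x,U^*)v+O(|v|^2)+r_2.
\]
Here $r_0,r_1,r_2$ are $o(\eps)$ in $L^2_{x,t}$, the functions $r_0,r_1$ are uniformly bounded, and $r_0=O(\eps)$ in $L^\infty_tL^2_x$.
\item[(V3)] For each uniformly convex pair,
\[
\partial_t(H+e_0)+\partial_x(Q+e_1)\le W^\top N_PW+C|v|^3+e_2.
\]
Here $e_0,e_1,e_2$ are $o(\eps^2)$ in $L^1_{x,t}$, the functions $e_0,e_1$ are uniformly bounded, and $e_0=O(\eps^2)$ in $L^\infty_tL^1_x$.
\end{enumerate}
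\end{Def}

By \eqref{eq:cons}--\eqref{eq:apriori}, entropy solutions with $\|v_0\|\le\eps$ and $\D(T)=o(\eps^2)$ form a vanishing family. The terms $r_0,r_1,e_0,e_1$ are needed only for the scheme. The next lemma is the main step.

\begin{Lem}[Dispersion]\label{lem:disp}
For a vanishing family on $(0,T)$ and any $T'<T$,
\[
\int_0^{T'}\!\!\int_0^l|v|^3\,dx\,dt=o(\eps^2).
\]
\end{Lem}

\begin{proof}
Let $\zeta(t)\ge0$ be smooth, equal to one on $[0,T']$ and zero near $T$. Take two uniformly convex pairs and $\varphi\in C^1([0,l])$. Extend the following fields by zero to $\mathbb R^2$:
\begin{align*}
\tilde X&=\zeta\,\big(\tilde H+\tilde e_0,\ \tilde Q+\tilde e_1\big),\\
X&=\zeta\varphi\,\big(H+e_0+Z\cdot(v+r_0),\ \ Q+e_1+Z\cdot(F(U)-F(U^*)+r_1)\big).
\end{align*}
By (V1) and (V3), $\operatorname{div}\tilde X$ is bounded above by a measure of mass $O(\eps^2)$, which includes the initial and boundary terms. As $\operatorname{div}\tilde X$ has total integral zero, it is itself a measure of mass $O(\eps^2)$. The same argument and (V2) give $\|\operatorname{div}X\|_{\mathcal M}=O(\eps)$. In $L^\infty_tL^1_x$ we have $X_0=O(\eps)$ and $\tilde X_0=O(\eps^2)$. So the integral in Proposition \ref{prop:int} is $O(\eps^3)$.

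In that integral, a term containing some $e_k$ or $\tilde e_k$ is $o(\eps^2)$, since the other factor is bounded. A product of $r_k$ with $\tilde H$ or $\tilde Q$ is $o(\eps)O(\eps)$ by the Cauchy--Schwarz inequality. What remains is
\begin{equation}\label{eq:Gam}
\iint\zeta^2\varphi(x)\,\Gamma(x,U)\,dx\,dt=o(\eps^2).
\end{equation}
By bilinearity, this holds for any two pairs.

Define measures on $[0,l]\times\K$ by $\int\Phi\,d\mu_\eps=\eps^{-2}\iint\zeta^2|v|^2\Phi(x,U)\,dx\,dt$. Their masses are bounded. Let $\mu$ be any weak limit point, and let $\mu_x$ be its disintegration with respect to its marginal in $x$. The function $\Gamma|v|^{-2}$ extends continuously by zero to $\{v=0\}$. Hence \eqref{eq:Gam} gives $\int\Gamma|v|^{-2}d\mu_x=0$ for almost every $x$. This identity is continuous in $g,\tilde g\in C^2([-L,L])$, so by separability one null set serves for all pairs. By Lemma \ref{lem:ent}c), $\mu$ is concentrated on $\{v=0\}$. Therefore $\int|v|\,d\mu_\eps\to0$.
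\end{proof}

\begin{Lem}\label{lem:limit}
Along a subsequence of a vanishing family, the initial values of $W/\eps$ converge weakly in $L^2$ to some $Y_0$, and $W/\eps$ converges weakly-$*$ in $L^\infty_tL^2_x$ to $Y(t)=e^{t\mathcal A}Y_0$.
\end{Lem}

\begin{proof}
Divide (V2) by $\eps$. The quadratic remainders, in the interior and on the boundary, are $O(\eps)$ in $L^1$ by (V1). The boundary means $\nu^i_t(W)/\eps$ are bounded in $L^2(0,T)$. Their weak limits satisfy the boundary conditions in \eqref{eq:lin}, by \eqref{eq:bclin} with $\eps\to0$ and then $\epsilon\to0$. Thus $Y$ is a weak $L^2$ solution of \eqref{eq:lin}. Such solutions are unique \cite[Appendix A]{BC}.
\end{proof}

\begin{Lem}\label{lem:contr}
Let $0<\omega<\omega_*$, and let $\sigma_0$ correspond to the weight of Lemma \ref{lem:weight}. There is $C_0$, independent of $T$, such that every vanishing family on $(0,T+2)$ satisfies
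\[
\limsup_{\eps\to0}\ \eps^{-2}\int_T^{T+1}\|v\|^2dt\le C_0e^{-2\omega T}.
\]
\end{Lem}

\begin{proof}
Pass to a subsequence that realises the upper limit and satisfies Lemma \ref{lem:limit}. Let $\zeta$ equal one on $[0,T]$, decrease linearly to zero on $[T,T+1]$, and vanish afterwards. Test (V3) for the $j$th pair with $\phi_j(x)e^{2\omega t}\zeta(t)$ and sum. Note that $\sum_j(\phi_jN_{P^j}+\phi_j'\Lambda P^j)=N_P$. By \eqref{eq:Pi}, \eqref{eq:diss} and Lemma \ref{lem:disp},
\begin{equation}\label{eq:lyap}
\int_T^{T+1}e^{2\omega t}\mathcal L(U)\,dt\le\mathcal L(U_0)+\iint e^{2\omega t}\zeta\chi\,W_+W_-\,dx\,dt+o(\eps^2).
\end{equation}

Since $v$ is bounded, Lemma \ref{lem:disp} also shows that $|v|^2=o(\eps)$ in $L^2((0,l)\times(0,T+1))$. Multiply (V2) by $\eps^{-1}\nabla w_\pm(U^*)$. It follows that $\partial_t(W_\pm/\eps)+\partial_x(\lambda_\pm W_\pm/\eps)$ is the sum of a bounded sequence in $L^2$ and of derivatives of sequences tending to zero in $L^2$. So it is relatively compact in $H^{-1}$. The div--curl lemma gives
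\[
(\lambda_+-\lambda_-)\,\eps^{-2}W_+W_-\longrightarrow(\lambda_+-\lambda_-)\,Y_+Y_-\quad\text{in distributions}.
\]
The products are bounded in $L^\infty_tL^1_x$, and $\chi$ has compact support. Hence the double integral in \eqref{eq:lyap}, divided by $\eps^2$, tends to
\[
\iint e^{2\omega t}\zeta\chi\,Y_+Y_-\,dx\,dt\le C\int_0^\infty e^{2\omega t}\|e^{t\mathcal A}\|^2dt<\infty.
\]
This bound does not depend on $T$. Since $\mathcal L(U)$ is equivalent to $\|v\|^2$, the lemma follows.
\end{proof}

\begin{Thm}[Stability]\label{thm:1}
Let Assumption \ref{as:1} hold, with any $L$, and let $0<\omega<\omega_*$. There is $\sigma_0>0$ such that, for every saturation level $\sigma\in(0,\sigma_0]$, the steady state $U^*$ is locally ISS in $L^2$ with rate $\omega$ among entropy solutions with values in $\K_L$.
\end{Thm}

\begin{proof}
Apply Lemma \ref{lem:contr} with some $\omega_1\in(\omega,\omega_*)$. Choose $T\ge1$ so that
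\[
2C_0e^{-2\omega_1T}\le\varkappa:=e^{-2\omega(T+2)}.
\]
There is $\delta_1>0$ such that $\|v_0\|\le\delta_1$ and $\D(T+3)<\delta_1^2\|v_0\|^2$ imply $\int_T^{T+1}\|v\|^2dt\le\varkappa\|v_0\|^2$. Otherwise a sequence of counterexamples, with $\eps=\|v_0\|$, would be a vanishing family that contradicts Lemma \ref{lem:contr}. If instead $\D(T+3)\ge\delta_1^2\|v_0\|^2$, we use \eqref{eq:apriori}. In either case, $\|v_0\|\le\delta_1$ implies
\begin{equation}\label{eq:step}
\|v(t_1)\|^2\le\max\big\{\varkappa\|v_0\|^2,\ C_1\D(T+3)\big\}\quad\text{for some }t_1\in[T,T+2].
\end{equation}
Such times form a set of positive measure. So $t_1$ may be taken to be a Lebesgue point of $t\mapsto U(\cdot,t)\in L^1$, and $U$ restarts there as an entropy solution.

Take $\delta\le\delta_1$ with $C_1\delta^2\le\delta_1^2$. Then \eqref{eq:step} can be iterated. It produces times $t_k$, with $t_0=0$ and $t_{k+1}-t_k\in[T,T+2]$, such that
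\[
\|v(t_k)\|^2\le\max\big\{e^{-2\omega t_k}\|v_0\|^2,\ C_1\D(t_k+3)\big\}.
\]
Given $t$, start from the last $t_k$ with $t_k+3\le t$, or from $0$ if there is none, and apply \eqref{eq:apriori} on the remaining interval. Its length is at most $T+5$, so \eqref{eq:ISS} follows.
\end{proof}

\section{Numerical boundary feedback and ISS of the Godunov scheme}\label{sec:3}

Let $\Delta x=l/J$, $x_j=(j+\frac12)\Delta x$ and $t^n=n\Delta t$, with the ratio $\alpha=\Delta t/\Delta x$ fixed. Let $U_j^0$ be the cell averages of $U_0$. Let $R_j^n$, $\psi_j^n$ and $b_i^n$ be averages over cells and time steps.

Denote by $\mathcal R(\xi;U_L,U_R)$, $\xi=x/t$, the solution of the homogeneous Riemann problem. The following facts are standard, also in the presence of dry states \cite{Daf,DCL}. The solution satisfies the entropy inequality for all convex pairs. It preserves the regions $\{0\}\cup\{w_+\le c_1,\ w_-\ge c_2\}$. The flux $F(\mathcal R(0;U_L,U_R))$ depends continuously on the data.

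The transport step is
\begin{equation}\label{eq:god}
\tilde U_j=U_j^n-\alpha\big[F(\mathcal R(0;U_j^n,U_{j+1}^n))-F(\mathcal R(0;U_{j-1}^n,U_j^n))\big],\qquad j=0,\dots,J-1.
\end{equation}
The ghost values are $U_{-1}^n=G_0(\beta_0)$ and $U_J^n=G_l(\beta_l)$, where
\begin{equation}\label{eq:ghost}
\beta_i=\sat\big(\kappa_i(F(V_i^n))+b_i^n\big),\quad V_0^n=\mathcal R(0+;U_{-1}^n,U_0^n),\quad V_l^n=\mathcal R(0-;U_{J-1}^n,U_J^n).
\end{equation}
Thus $\beta_i$ is a fixed point of a continuous map of $[-\sigma,\sigma]$ into itself. One exists, and any may be chosen. Integrating the inequality for $\eta(\cdot|G_i(\beta_i))$ over the exterior half of the Riemann fan shows that $V_i^n\in\mathcal B_i(b_i^n)$.

The source step is the backward Euler step
\begin{equation}\label{eq:src}
\begin{split}
h_j^{n+1}&=\tilde h_j+\Delta t\,R_j^n,\\
m_j^{n+1}&=\tilde m_j+\Delta t\Big(\mathbf 1_{\{\tilde h_j\ge\Delta x\}}\,h_j^{n+1}\big(a(x_j)+\psi_j^n\big)-f(h_j^{n+1})\,u_j^{n+1}|u_j^{n+1}|\Big),
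\end{split}
\end{equation}
with $u=0$ in dry cells. It has a unique solution. The indicator switches off the acceleration in nearly dry cells. We identify $U^n$ with a piecewise constant function. At a uniform subcritical state, \eqref{eq:god} linearises to the upwind step of \cite{BW}.

\begin{Asmpt}\label{as:2}
For a fixed but arbitrary $M>\max(|u^*|+s(h^*))$, the datum $U_0$ takes values in $\K_M$, and $R,|\psi|\le M$.
\end{Asmpt}

Put $\rho=0$ if $U^*$ is constant, and $\rho=\Delta x$ otherwise.

\begin{Def}[Discrete local ISS]
The scheme is locally ISS with rate $\omega>0$, uniformly in the mesh, if there are $\delta,C,\Delta x_0>0$ such that
\begin{equation}\label{eq:dISS}
\|U^n-U^*\|^2\le Ce^{-2\omega t^n}\|U^0-U^*\|^2+C\big(\D(t^n)+\rho\big),\qquad n\ge1,
\end{equation}
whenever $\Delta x\le\Delta x_0$, Assumption \ref{as:2} holds and $\|U^0-U^*\|^2+\D(\infty)\le\delta^2$.
\end{Def}

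The first lemma bounds the amplitude for all time, so that a fixed time step satisfies the CFL condition.

\begin{Lem}\label{lem:inv}
Let $A$ be sufficiently large, depending on $M$ and the coefficients. Put $L=A+2l$, and let $\alpha\le1/(4L)$. For small $\Delta x$, the scheme preserves the condition
\begin{equation}\label{eq:inv}
\Theta_j:=|u_j-x_j|+s(h_j)\le A\quad\text{in all wet cells}.
\end{equation}
In particular, under Assumption \ref{as:2}, all cell values and Riemann solutions lie in $\K_L$.
\end{Lem}

\begin{proof}
The initial and ghost values satisfy \eqref{eq:inv} for large $A$. If \eqref{eq:inv} holds at $t^n$, the Riemann solutions lie in $\K_L$, and each fan covers at most a quarter of a cell.

\emph{Transport.} From left to right in a Riemann solution, $w_+$ is constant across a rarefaction of the minus family and decreases across shocks. So a wet state $U=\mathcal R(\xi)$ satisfies either $w_+(U)\le w_+(U_L)$ with $U_L$ wet, or $\lambda_+(U)\le\xi$. Recall that $2\lambda_+(U)=(1+\theta)w_++(1-\theta)w_-$. If $\xi\le\theta A/2$, the second alternative gives $w_+\le L/(1+\theta)\le A-2l$ for large $A$.

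Consequently, just before averaging, $w_+\le A+x_j$ throughout cell $j$. On the leftmost part $\mathcal I$ of the cell, of relative length $\varpi=\alpha\theta A/2$, one even has $w_+\le A+x_j-\Delta x$. Let $\Phi(h)=hs(h)$, a multiple of $h^{1+\theta}$, and denote cell means by a bar. Then
\[
\tilde h_j\big(w_+(\tilde U_j)-A-x_j\big)=\overline{h(w_+-A-x_j)}-\big(\overline{\Phi(h)}-\Phi(\tilde h_j)\big),
\]
and both contributions are non-positive. If the mean of $h$ over $\mathcal I$ is at least $\tilde h_j/2$, the first is at most $-\varpi\tilde h_j\Delta x/2$. Otherwise, apply Jensen's inequality on $\mathcal I$ to the non-negative convex function $\Phi(h)-\Phi(\tilde h_j)-\Phi'(\tilde h_j)(h-\tilde h_j)$. It shows that the second is at most $-c_\theta\varpi\tilde h_js(\tilde h_j)$, where $c_\theta=2^{-1-\theta}-\frac{1-\theta}2>0$.

For small $\Delta x$ we have $c_\theta s(\Delta x)\ge\Delta x/2$. The argument for $w_-$ is symmetric. Hence
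\[
\tilde\Theta_j\le A\ \text{ in all wet cells},\qquad\tilde\Theta_j\le A-\tfrac14\theta A\Delta t\ \text{ if }\tilde h_j\ge\Delta x.
\]

\emph{Sources.} Step \eqref{eq:src} is the composition of rain, acceleration and friction. Below, $C$ does not depend on $A$. At fixed $m$, both $w=w_+$ and $w=-w_-$ satisfy $dw/dh=((1+\theta)s-w)/h$. When $\Theta_j\ge1+l$, this gives $d\Theta_j/dh\le((1+\theta)s-1)/h$. The last expression is bounded above, and is negative for small $h$. So in cells with $\tilde h_j<\Delta x$, rain preserves $\Theta_j\le A$. In the other cells, rain and acceleration lead to $\Theta_j\le A-\frac14\theta A\Delta t+C\Delta t$.

Friction moves $u$ towards zero at fixed $h$. If $s\le A-l$, this preserves $\Theta_j\le A$. If $s>A-l$, then $\tilde h_j\ge\Delta x$ and $|u|\le2l$, so $u$ changes by at most $4l^2\Delta t\,f(h)/h\le C\Delta t$. For large $A$, the gain $\frac14\theta A\Delta t$ absorbs these terms.
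\end{proof}

Fix such $A$, $L$ and $\alpha$. The next lemma holds for any starting value that satisfies \eqref{eq:inv}. For $t\in(t^n,t^{n+1})$, let $\check U$ be the juxtaposed Riemann solutions issued from $U^n$, and put
\[
U=U^{n+1},\qquad\nu_t^i=\delta_{V_i^n},\qquad b_i=b_i^n,\qquad U^-=\check U(\cdot,t^{n+1}-),\qquad d^n=U^{n+1}-U^-.
\]

\begin{Lem}\label{lem:disc}
Let $\sigma\le\sigma_0$ as in Lemma \ref{lem:bdry}. For small $\Delta x$ and $t^N\le T$,
\begin{equation}\label{eq:dap}
\max_{n\le N}\|U^n-U^*\|^2+\sum_{n<N}\Big(\|d^n\|^2+\Delta t\sum_i|V_i^n-U^*(i)|^2\Big)\le C_T\big(\|U^0-U^*\|^2+\D(t^N)+\rho\big).
\end{equation}
Numerical solutions with $\Delta x\to0$, $\|U^0-U^*\|\le\eps$ and $\D(T+1)+\rho=o(\eps^2)$ form a vanishing family on $(0,T)$.
\end{Lem}

\begin{proof}
Work on one time step and write $d=d^n$ and $\Sigma=(U^{n+1}-\tilde U)/\Delta t$. Nearly dry cells have $|v|\ge c$, so \eqref{eq:src} gives
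\begin{equation}\label{eq:Sig}
\|\Sigma-S(\cdot,U)\|\le C\big(\D(t^{n+1})^{1/2}+\rho+\Delta x\|v\|\big).
\end{equation}
The function $\tilde d=\tilde U-U^-=d-\Delta t\,\Sigma$ is $d$ minus its cell means. Hence $E(x)=-\Delta t^{-1}\int_0^x\tilde d$ is uniformly bounded, vanishes at all interfaces, and satisfies $\|E\|\le\|d\|/\alpha$.

On the middle half of each cell, $U^-=U^n$. Thus $\|U^{n+1}-U^n\|\le\sqrt2\|d\|$. By self-similarity, $\|\check U-U^n\|\le\|U^--U^n\|$. Together these give $\|\check U-U\|\le C\|d\|$.

With $t'=(t-t^n)/\Delta t$, define in cell $j$
\begin{align*}
r_0&=\check U-U+t'd,& e_0&=H(\check U)-H(U)+t'\big(H(U)-H(U^-)\big),\\
r_1&=F(\check U)-F(U)+E,& e_1&=Q(\check U)-Q(U)+\big(\nabla\eta(U)-Z(x_j)\big)\cdot E.
\end{align*}
These functions are uniformly bounded. Since $|\nabla_UH|+|\nabla_UQ|\le C|v|$, at each time
\begin{equation}\label{eq:err}
\|r_0\|+\|r_1\|\le C\|d\|,\qquad\|e_0\|_{L^1}+\|e_1\|_{L^1}\le C\big(\|v\|+\|d\|+\rho\big)\|d\|.
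\end{equation}
The functions $U+r_0$ and $H(U)+e_0$ are continuous across $t^n$, where they equal $U^n$ and $H(U^n)$. The corresponding fluxes have the boundary values $F(V_i^n)$ and $Q(i,V_i^n)$. As $\check U$ solves the homogeneous system,
\begin{equation}\label{eq:dcons}
\partial_t(U+r_0)+\partial_x(F(U)+r_1)=\Sigma.
\end{equation}
For a uniformly convex pair, the entropy inequality for $\check U$ and convexity give
\begin{gather*}
\partial_tH(\check U)+\partial_xQ(\check U)\le-Z'\cdot\big(F(\check U)-F(U^*)\big),\\
H(U)-H(U^-)\le(\nabla\eta(U)-Z)\cdot d-c|d|^2.
\end{gather*}
(If $U$ is dry in a cell, then $d=0$ there.) Adding these, with $N$ as in \eqref{eq:N},
\begin{equation}\label{eq:dent}
\partial_t(H+e_0)+\partial_x(Q+e_1)\le N+(\nabla\eta(U)-Z)\cdot(\Sigma-S)-\frac{c|d|^2}{\Delta t}+e,
\end{equation}
where
\[
e=Z'\cdot\big(F(U)-F(\check U)\big)+\frac{Z(x_j)-Z(x)}{\Delta t}\cdot\tilde d,\qquad\|e\|_{L^1}\le C(\rho/\Delta x)^{1/2}\|d\|.
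\]

Sum \eqref{eq:dent} with the weights of Lemma \ref{lem:bdry} and integrate over the step. Use \eqref{eq:diss}, \eqref{eq:Sig} and \eqref{eq:err}, and absorb the terms containing $\|d\|$ by Young's inequality. With $\mathcal L^n=\mathcal L(U^n)$, this gives
\[
\mathcal L^{n+1}-\mathcal L^n+c\|d^n\|^2+c\Delta t\sum_i|V_i^n-U^*(i)|^2\le C\Delta t\big(\mathcal L^{n+1}+\D(t^{n+1})+\rho\big).
\]
The discrete Gronwall lemma proves \eqref{eq:dap}.

For the last assertion, \eqref{eq:dap} gives (V1), together with $\sup_n\|d^n\|\le C\eps$ and $\int_0^T\|d\|^2dt\le C\Delta t\,\eps^2$. In particular $\iint|e|\le C\rho^{1/2}\eps=o(\eps^2)$. Now (V2) and (V3) follow from \eqref{eq:N} and \eqref{eq:Sig}--\eqref{eq:dent}.
\end{proof}

\begin{Thm}[Stability, convergence and necessity]\label{thm:2}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $L$ and $\alpha$ be as in Lemma \ref{lem:inv}.
\begin{enumerate}
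\item[a)] If $0<\omega<\omega_*$ and $\sigma\le\sigma_0$ as in Theorem \ref{thm:1}, the scheme \eqref{eq:god}--\eqref{eq:src} is locally ISS with rate $\omega$, uniformly in the mesh.
\end{enumerate}
For arbitrary gains, there is $\sigma_1>0$ such that the following hold for $\sigma\le\sigma_1$.
\begin{enumerate}
\item[b)] Without any smallness condition on the data, a subsequence of the numerical solutions converges a.e., as $\Delta x\to0$, to a global entropy solution with values in $\K_L$.
\item[c)] If local ISS with rate $\omega$ holds for the entropy solutions, or for the scheme uniformly in the mesh, then $\omega\le\omega_*$.
\end{enumerate}
\end{Thm}

\begin{proof}
a) Repeat the proof of Theorem \ref{thm:1}, with $\D+\rho$ in place of $\D$ and \eqref{eq:dap} in place of \eqref{eq:apriori}. Add the requirement $\Delta x\le\delta_1$ to the choice of $\delta_1$. By Lemma \ref{lem:disc}, a sequence of counterexamples is again a vanishing family. Thus \eqref{eq:step} holds at a grid time $t_1\in[T,T+2]$. By Lemma \ref{lem:inv}, the scheme restarts there from a state satisfying \eqref{eq:inv}. The iteration applies once $C_1(\delta^2+\Delta x_0)\le\delta_1^2$, and gives \eqref{eq:dISS}.

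For any gains there is a weight satisfying \eqref{eq:Pb}, because these conditions only concern the endpoints. Let $\sigma_1$ be the threshold of Lemma \ref{lem:bdry} for this weight.

b) By \eqref{eq:dap}, $\int_0^T\|d\|^2dt\le C_T\Delta t$. Repeat the derivation of \eqref{eq:dent} with $(\eta,q,0)$ in place of $(H,Q,Z)$. For every convex pair it gives
\begin{equation}\label{eq:conv}
\partial_t(\eta(U)+e_0)+\partial_x(q(U)+e_1)\le\nabla\eta(U)\cdot\Sigma\quad\text{with data }\big(\eta(U^0);q(V_i^n)\big),
\end{equation}
where now $e_0,e_1\to0$ in $L^2_{x,t}$. The right side is bounded, so the left side is locally bounded in measures. By Murat's lemma, $\partial_t\eta(U)+\partial_xq(U)$ is relatively compact in $H^{-1}_{\rm loc}$ for every pair \eqref{eq:pairs}. The compactness theorem for isentropic gas dynamics \cite{LPS,CL} states that a sequence in $\K$ with this property has a subsequence along which $(h,m)$ converges a.e.

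The difference between $\Sigma$ and $S+\Psi$, evaluated on the numerical solution, tends to zero in $L^1$ on bounded time intervals. The right-hand side in Definition \ref{def:sol} is bounded and upper semicontinuous in $U$. So Fatou's lemma allows passage to the limit in \eqref{eq:conv}. Along a further subsequence, the boundary states generate Young measures $\nu^i_t$. These are supported in $\mathcal B_i(b_i(t))$, because the averaged disturbances converge a.e.\ and the set $\{(V,b):V\in\mathcal B_i(b)\}$ is closed.

c) Take $\D=0$ and $U_0=U^*+\eps y_0$, with $y_0$ smooth and $\|y_0\|\le\frac12$. Use either the entropy solutions from b), or the scheme with $\Delta x\le\eps^3$. In both cases one obtains a vanishing family on every $(0,T)$. Divide the ISS estimate by $\eps^2$. Lemma \ref{lem:limit} and weak lower semicontinuity give $\|e^{t\mathcal A}Y_0\|\le Ce^{-\omega t}\|Y_0\|$, where $Y_0$ is $y_0$ in characteristic variables. By scaling and density this holds for all $Y_0$, so $\omega\le\omega_*$.
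\end{proof}

\begin{Cc}\label{cor:1}
In the setting of Theorem \ref{thm:2}, the following are equivalent:
\begin{enumerate}
\item[(i)] the linear system \eqref{eq:lin} is exponentially stable in $L^2$;
\item[(ii)] for all small $\sigma$, $U^*$ is locally ISS in $L^2$ among entropy solutions;
\item[(iii)] for all small $\sigma$, the scheme is locally ISS, uniformly in the mesh.
\end{enumerate}
In that case, the supremum of the rates in (ii), and in (iii), tends to $\omega_*$ as $\sigma\to0$.
\end{Cc}

\section{Applications}\label{sec:4}

\subsection{Genuinely Nonlinear Systems of Two Balance Laws}

Consider now a general $2\times2$ system \eqref{eq:sysU}, with smooth $F$ and $S$ and a bounded additive disturbance $\Psi(x,t)$. Suppose that its Riemann invariants $(w_+,w_-)$ map the state domain diffeomorphically onto a closed rectangle. Suppose also that, on this domain, the system is strictly hyperbolic, both fields are genuinely nonlinear, and
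\begin{equation}\label{eq:curv}
D^2w_+(\mathbf r_-,\mathbf r_-)\ne0,\qquad D^2w_-(\mathbf r_+,\mathbf r_+)\ne0,
\end{equation}
where $\mathbf r_\pm$ are the right eigenvectors. Condition \eqref{eq:curv} says that the rarefaction curves have non-zero curvature.

Let $\K$ be any compact convex subset of the domain. Define boundary states and entropy solutions as before, using all smooth entropy pairs, with convexity understood on $\K$. In $\D$, replace $\|R-R^*\|^2+\|\psi\|^2$ by $\|\Psi\|^2$.

\begin{Thm}\label{thm:3}
For such a system, let Assumption \ref{as:1}(ii) and (iv) hold, and let $0<\omega<\omega_*$. Then, for all sufficiently small $\sigma$, the steady state is locally ISS in $L^2$ with rate $\omega$ among entropy solutions with values in $\K$.
\end{Thm}

\begin{proof}
Section \ref{sec:2} uses the special form of the system only through Lemma \ref{lem:ent}, so it suffices to prove that lemma.

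For a), the Hessian of any entropy is diagonal in the basis $\mathbf r_\pm$, which gives the expansions. Choose the sign of $w=\pm w_+$ so that $D^2w(\mathbf r_-,\mathbf r_-)>0$. Consider the Lax entropies $\eta=e^{kw}(\phi+O(1/k))$, where $\phi>0$ and the expansion holds in $C^2$ \cite[Section 12.2]{Daf}. Their second derivatives along $\mathbf r_+$ and $\mathbf r_-$ are positive for large $k$, of orders $k^2e^{kw}$ and $ke^{kw}$. So they are uniformly convex, and $P_+/P_-\to\infty$. The other invariant gives $P_+/P_-\to0$.

For b) and c), let $w$ be any of the four functions $\pm w_\pm$. We use the entropies of Perthame and Tzavaras \cite{PT}, with a monotonicity property due to Ancona, Marconi and Talamini; see \cite[Definition 2.6 and Proposition 2.7]{Tal}. There are smooth kernels $\Theta,\Xi$ such that
\[
\eta(U)=\int_{\xi\le w(U)}g(\xi)\Theta(\xi,U)\,d\xi,\qquad q(U)=\int_{\xi\le w(U)}g(\xi)\Xi(\xi,U)\,d\xi
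\]
is an entropy pair for every smooth $g$. Moreover there is $r>0$ such that, for $w(U)-r\le\xi\le w(U)$, $\Theta$ is positive and $\Xi/\Theta$ is strictly monotone in $\xi$, in a direction independent of $U$.

If $V\ne U^*$, choose $w$ with $w(V)>w(U^*)$. There is a subinterval of $(w(U^*),w(V))$ on which $\Xi(\cdot,V)$ does not vanish. A bump function $g$ supported there gives $Q(x,V)\ne0$. This proves b).

If $\mu\ne0$, choose $w$ whose essential supremum $\bar w$ with respect to $\mu$ exceeds $w(U^*)$. Take $\max\{w(U^*),\bar w-r\}<\xi_0<\bar w$. Let $g$ be positive on $(\xi_0,\infty)$ and zero elsewhere, and let $\tilde g=\xi g$. With subscripts denoting evaluation at $\xi_1$ and $\xi_2$,
\[
\Gamma=\frac12\iint_{\xi_1,\xi_2\le w(U)}g_1g_2\,\Theta_1\Theta_2\,(\xi_1-\xi_2)\Big(\frac{\Xi_1}{\Theta_1}-\frac{\Xi_2}{\Theta_2}\Big)d\xi_1d\xi_2\qquad\text{for }w(U)\le\bar w.
\]
This vanishes on $\{w\le\xi_0\}$ and has one strict sign on $\{\xi_0<w\le\bar w\}$, a set of positive $\mu$-measure. Hence $\int\Gamma|v|^{-2}d\mu\ne0$, which proves c).
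\end{proof}

\begin{Rk}
Theorem \ref{thm:3} applies to solutions that take values in $\K$. Existence of such solutions, and the results for the scheme, are proved here only for \eqref{eq:sys}.
\end{Rk}

\subsection{The Saint-Venant Equations with Rainfall}

Any linear stability criterion now yields a nonlinear one. For instance, suppose that a positive diagonal weight satisfies \eqref{eq:Pb} with non-strict inequalities, and that $N_P+2\omega_0P\le0$ for some $\omega_0>0$. These are matrix conditions of the kind used in \cite{BW}. They imply that $e^{2\omega_0t}\int W^\top PW\,dx$ does not increase along \eqref{eq:lin}, so $\omega_*\ge\omega_0$. Theorems \ref{thm:1} and \ref{thm:2}a) then apply with every $\omega\in(0,\omega_0)$. For the Saint-Venant equations with $R^*=0$ and positive discharge, Hayat and Shang \cite{HS} construct such weights, for suitable gains, with arbitrary friction and slope.

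For an explicit case, take $\gamma=2$, a constant $f>0$, and a uniform flow with $0<u^*<c^*=\sqrt{p'(h^*)}$. Both rows of $\Pi$ equal $(\gamma_+,\gamma_-)$, where
\[
\gamma_\pm=\frac{f{u^*}^2}{2h^*}\Big(\frac2{u^*}\mp\frac1{c^*}\Big)>0.
\]
As in \cite{BW}, let $P=\operatorname{diag}\{\gamma_+e^{-\mu x},\gamma_-e^{\mu x}\}$ with $\mu>0$ small. Then $(\Lambda P)'=-\mu|\Lambda|P$ and $P\Pi+\Pi^\top P\ge-C\mu^2I$, so $N_P$ is negative definite. The boundary inequalities hold for small $\mu$ if
\[
|k_0|<K,\qquad|k_l|<\frac1K,\qquad K^2=\frac{(c^*-u^*)(2c^*+u^*)}{(c^*+u^*)(2c^*-u^*)}.
\]
The test flow of \cite{BW} has $h^*=2$, $u^*=3$ and $c^*\approx4.4294$, which gives $K\approx0.624$. For gains in this range and small $\sigma$, the nonlinear Godunov scheme satisfies \eqref{eq:dISS} with $\rho=0$. This is the discrete ISS estimate of \cite{BW}, with no residual, for perturbations that are small in $L^2$ but may contain bores and dry patches.

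\section{Conclusion}

For the Saint-Venant equations under a sufficiently saturated boundary feedback, exponential stability of the linearisation has been shown to be equivalent to local ISS in $L^2$. The equivalence holds for bounded entropy solutions and, uniformly in the mesh, for a Godunov scheme. Every rate below the linear one is attained. The mechanism is that large-amplitude waves of small $L^2$ norm disperse too quickly to affect the energy balance. The sufficiency part extends to a class of genuinely nonlinear $2\times2$ systems.

Several questions remain open. The radius $\delta$ is obtained by compactness and is not explicit. The admissible saturation level depends on the rate and on the amplitude bound. A well-balanced scheme may remove the residual $\rho$ for non-uniform flows. Uniqueness of the entropy solutions is not claimed. Finally, systems of three or more equations generally have too few entropies for this method.

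\end{document}
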